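# A Passivity Proof of the Dynamic Regret Bound for Distributed Online Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network of agents runs gradient tracking on time-varying smooth convex losses with a strongly convex sum, its dynamic regret is bounded by the initial errors and two path lengths, whatever the horizon. This theorem is due to Zhang, Ravier, Zavlanos and Tarokh, whose proof balances three coupled error recursions. We prove it by estimating a single quadratic form twice. Up to drift terms, convexity makes the form at least the squared norm of the gradient error, and the linear updates make it at most three quarters of that. The argument covers the whole step size range stated in the theorem, which the original calculation reaches only in part.

## I. INTRODUCTION

In distributed online optimization, communicating agents follow the minimizer of a sum of private losses that change over time. Their performance is measured by dynamic regret, the accumulated loss in excess of the current minimum. For general convex losses, bounds such as that of [3] grow with the horizon. Strong convexity removes this growth for a single agent [4]. Zhang, Ravier, Zavlanos and Tarokh [1, Theorem III.5] extended this to networks, using the gradient tracking method of [5], [6].

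The proof in [1] derives coupled recursions for three errors: that of the average iterate, the disagreement of the iterates, and the disagreement of the gradient estimates. It then searches for weights that combine them and solves the resulting constraints for the step size. The sequel [2] instead bounds the spectral radius of a $3\times3$ matrix and computes an inverse, and [7] uses semidefinite programming. Both also refine the measure of gradient variation.

In this paper we estimate only the gradient error $q$. If $E$ measures the initial error and the drift of the problem, we show that

$$\|q\|^2\le\tfrac34\|q\|^2+O\big(E\|q\|+E^2\big).$$

Hence $\|q\|=O(E)$, and $q$ controls all other errors. There is no system of inequalities to solve. For sufficiently small step sizes, equal or not, the estimate rests on cocoercivity and a geometric series. The explicit step size range of [1] also takes the descent inequality and one scalar inequality on the unit circle. We know of no earlier proof for that whole range. The calculation in [1] yields a smaller one, and Section IV shows that the hypotheses it uses cannot give the stated one.

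The method is the classical passivity argument with a multiplier [8], which was developed for optimization algorithms in [9] and for distributed ones in [10], [11]. For static gradient tracking, a small-gain analysis with unequal step sizes appears in [12], and mode-by-mode transfer functions in [13]. Multiplier inequalities with drift terms are used for centralized regret in [14]. Our passage from squared errors to errors is in the spirit of Datko's theorem [15]. What we add is a multiplier for this algorithm that can be checked by hand.

Section II states the problem and Section III gives the proof. Section IV examines the step size range through an example, and Section V concludes.

## II. REVIEW AND PRELIMINARIES

At time $t$, agent $i\in\{1,\dots,n\}$ holds a point $x_{i,t}\in\mathbb R^d$ and a differentiable convex loss $f_{i,t}$. Let $f_t=\sum_i f_{i,t}$ have minimizer $x_t^*$. The dynamic regret is

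$$R_T^d=\frac1n\sum_{i=1}^n\sum_{t=0}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big).$$

For $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, let $g_t(x)=(\nabla f_{1,t}(x_1),\dots,\nabla f_{n,t}(x_n))$. The two path lengths are

$$\mathcal P_T=\sum_{t=0}^{T-1}\|x_{t+1}^*-x_t^*\|,\qquad \mathcal V_T=\sum_{t=0}^{T-1}\|g_{t+1}-g_t\|_\infty,$$

where $\|g\|_\infty=\sup_x\|g(x)\|$. We write $\varepsilon_t=\|x_{t+1}^*-x_t^*\|+\|g_{t+1}-g_t\|_\infty$ for the drift in one step.

**Assumption II.1.** Each $f_{i,t}$ is $L_f$-Lipschitz on a set containing $x_t^*,x_{1,t},\dots,x_{n,t}$.

**Assumption II.2.** Each $\nabla f_{i,t}$ is $L_g$-Lipschitz.

**Assumption II.3.** Each $f_t$ is $\mu$-strongly convex.

In [1], Assumption II.1 is imposed on all of $\mathbb R^d$, where it conflicts with strong convexity. We use the weaker form above, and only in the last line of the proof. We also need two textbook facts, cocoercivity and the descent inequality.

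**Lemma II.4** ([16, Theorem 2.1.5]). If $F$ is convex and $\nabla F$ is $L$-Lipschitz, then for all $u,v$,

$$\|\nabla F(u)-\nabla F(v)\|^2\le L\langle\nabla F(u)-\nabla F(v),u-v\rangle,$$

$$F(v)-F(u)\le\langle\nabla F(u),v-u\rangle+\tfrac L2\|v-u\|^2.$$

The agents communicate through a weight matrix $W$. Let $J=\frac1n\mathbf 1\mathbf 1^T$.

**Assumption II.5.** $W$ is symmetric and doubly stochastic, and $\sigma:=\|W-J\|<1$.

Matrices of size $n$ act blockwise on $\mathbb R^{nd}$, and $\mathbf 1x^*_t$ stacks $n$ copies of $x^*_t$. We abbreviate $L=L_g$. Constants in $O(\cdot)$ depend only on $n,\mu,L,\sigma$ and the step sizes, and for the regret also on $L_f$.

## III. ALGORITHM AND PERFORMANCE ANALYSIS

Let $A=\mathrm{diag}(\alpha_1,\dots,\alpha_n)$ hold positive step sizes with mean $\bar\alpha$. The algorithm of [1] starts from $y_0=g_0(x_0)$ and iterates

$$x_{t+1}=W(x_t-Ay_t),\qquad y_{t+1}=Wy_t+g_{t+1}(x_{t+1})-g_t(x_t).\tag{1}$$

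Since $JW=J$, we have $Jy_t=Jg_t(x_t)$ for all $t$. We consider two cases:

- **(a)** $\alpha_i\le(1-\sigma)^2/(6L)$ for all $i$;
- **(b)** $\alpha_1=\dots=\alpha_n=a\le(1-\sigma)/(2L)$.

Case (a) already gives the regret bound. The passages on case (b) are needed only for the explicit step size range.

We work with sequences indexed by $\mathbb Z$ that vanish for all sufficiently negative times. For sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are those of $\ell_2$. Let $(zw)_t=w_{t+1}$ be the shift. The operator $S=(z-1)^{-1}$ forms partial sums, $(Sw)_t=\sum_{s<t}w_s$. For finitely supported $w$,

$$-2\langle w,Sw\rangle=\|w\|^2-\Big\|\sum_tw_t\Big\|^2\le\|w\|^2.\tag{2}$$

Since $W^k=J+W^k(I-J)$ and $\|W^k(I-J)\|\le\sigma^k$, the geometric series gives

$$H:=(z-W)^{-1}=JS+H_0,\qquad H_0=\sum_{k\ge0}W^k(I-J)z^{-k-1},\qquad\|H_0\|\le\frac1{1-\sigma}.$$

The updates (1) turn gradients into iterates through the operator $-G$, where $G=(z-1)HWAH$. Using $JWAJ=\bar\alpha J$, we get

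$$G=\bar\alpha JS+G_0,\qquad G_0=JAH_0+H_0WAJ+(z-1)H_0WAH_0,\qquad\|G_0\|\le\frac{4\|A\|}{(1-\sigma)^2}.\tag{3}$$

Let $\Delta=z^2-1$, and note that $\Delta G$ is bounded because $\Delta S=z+1$. The quadratic form we estimate is

$$Q(w,v)=L\langle w,v\rangle\quad\text{in case (a)},$$

$$Q(w,v)=L\langle w,v\rangle+\frac1{2a}\Big(\langle w,\Delta v\rangle+\frac L2\|\Delta v\|^2\Big)\quad\text{in case (b)}.$$

Its upper bound does not involve the losses.

**Lemma III.1.** Let Assumption II.5 and either (a) or (b) hold. Then $Q(w,-Gw)\le\frac34\|w\|^2$ for every finitely supported $w$.

*Proof.* In case (a), (2) and (3) give

$$-L\langle w,Gw\rangle\le L\big(\tfrac{\bar\alpha}2+\|G_0\|\big)\|w\|^2\le\big(\tfrac1{12}+\tfrac23\big)\|w\|^2=\tfrac34\|w\|^2.$$

In case (b), put $h=aL$, so that $2h\le1-\sigma$. Since $W$ is symmetric, we may treat each eigenvalue $\lambda$ separately. On its eigenspace, $G/a$ and $\Delta G/a$ have the transfer functions

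$$\gamma=\frac{\lambda(z-1)}{(z-\lambda)^2},\qquad\beta=(z^2-1)\gamma.$$

By Parseval's identity, it suffices to show that for complex $z\ne1$ with $|z|=1$,

$$\psi:=-2h\operatorname{Re}\gamma-\operatorname{Re}\beta+\tfrac h2|\beta|^2\le\tfrac32.$$

(For $\lambda=1$ we have $\operatorname{Re}\gamma=-\frac12$, and (2) replaces Parseval's identity in the first term.)

Put $c=\operatorname{Re}z$, $u=2\lambda(1-c)$ and $\delta=(1-\lambda)^2$. Let $D=|z-\lambda|^2=u+\delta$ and $k=(1+c)u/D^2$. Expanding with $(z-\lambda)^{-2}=(\bar z-\lambda)^2/D^2$ gives

$$\operatorname{Re}\gamma=k(1-\lambda)-\frac u{2D},\qquad\operatorname{Re}\beta=k(\lambda u-\delta),\qquad|\beta|^2=2ku.$$

Therefore

$$\psi=\frac{hu}D+k\big[\delta+(h-\lambda)u-2h(1-\lambda)\big].$$

If $\lambda\ge0$, then $0\le u\le D$ and $0\le k\le2u/D^2$, and the bracket is at most $\delta+u/2$. So $\psi\le h+(2u\delta+u^2)/D^2\le\frac32$.

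If $\lambda<0$, then $4\lambda\le u\le0$ and $k\le0$. The bracket is at least its value at $u=4\lambda$, which is $(1-3\lambda)(1+\lambda-2h)\ge0$. So $\psi\le0$. ∎

Convexity bounds $Q$ from below, and comparing the two bounds controls the errors. Write $e_t=x_t-\mathbf 1x_t^*$ and $\xi_t=\|e_t\|+\|y_t\|$.

**Lemma III.2.** Let Assumptions II.2, II.3, II.5 and either (a) or (b) hold. There is a constant $K=O(1)$ such that, for all integers $0\le s\le T$,

$$\Big(\sum_{t=s}^T\xi_t^2\Big)^{1/2}\le K\Big(\xi_s+\sum_{t=s}^{T-1}\varepsilon_t\Big).$$

*Proof.* We use the initialization only through $Jy_s=Jg_s(x_s)$, so we may take $s=0$. We may also assume $T\ge1$. Let $g_t^*=g_t(\mathbf 1x_t^*)$, so that $Jg_t^*=0$. Define the gradient error by $q_t=g_t(x_t)-g_t^*$ for $0\le t\le T$, and $q_t=0$ otherwise. Put

$$E=\xi_0+\sum_{t=0}^{T-1}\varepsilon_t,\qquad M=\|q\|+E.$$

*Step 1: all errors are $O(M)$.* Set $e_t=y_t=0$ for $t<0$. At times $t<T$, the updates (1) read

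$$(z-W)e=-WAy+\pi,\qquad(z-W)y=(z-1)q+\nu.$$

Here $\pi_{-1}=e_0$ and $\nu_{-1}=y_0-q_0$. For $0\le t<T$, $\pi_t=\mathbf 1(x_t^*-x_{t+1}^*)$ and $\nu_t=g_{t+1}^*-g_t^*$. All other entries are zero. Thus $\|\pi\|+\|\nu\|=O(E)$ and $J\nu=0$. Solving, we obtain at times $t\le T$

$$y=(z-1)Hq+H_0\nu,\qquad e=-Gq+Hr,\tag{4}$$

where $r$ is $\pi-WAH_0\nu$ cut off after time $T$. In particular $\|r\|=O(E)$. For the rest of this proof, we redefine $e_t$ and $y_t$ for $t>T$ by (4).

The only unbounded part of $G$ or $H$ is a multiple of $JS$, and it becomes bounded on multiplication by $z-1$ or $I-J$. Hence $y$, $\Delta e$ and $(I-J)e$ have norm $O(M)$. For $0\le t\le T$, strong convexity and smoothness give

$$\frac\mu n\|Je_t\|^2\le\big\langle g_t(\mathbf 1x_t^*+Je_t)-g_t^*,\,Je_t\big\rangle\le\big(\|q_t\|+L\|(I-J)e_t\|\big)\|Je_t\|.$$

So $\sum_{t=0}^T\xi_t^2=O(M^2)$. It remains to prove $M=O(E)$.

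*Step 2: the upper bound.* Put $w=q-r/\bar\alpha$. By (3) and (4),

$$e+Gw=(H_0-G_0/\bar\alpha)r.$$

Thus the pairs $(q,e)$ and $(w,-Gw)$ differ by $O(E)$ in norm. Both $q$ and $w$ vanish outside $[-1,T]$, so Step 1 and Lemma III.1 yield

$$Q(q,e)=Q(w,-Gw)+O(EM)\le\tfrac34\|q\|^2+O(EM).\tag{5}$$

*Step 3: the lower bound.* We claim that

$$Q(q,e)\ge\|q\|^2-O(EM).\tag{6}$$

Cocoercivity gives $L\langle q,e\rangle\ge\|q\|^2$, which settles case (a). In case (b), consider

$$F_t(v)=\sum_if_{i,t}(x_t^*+v_i)-f_t(x_t^*)-\langle g_t^*,v\rangle.$$

This function is convex and $L$-smooth, with $0\le F_t(v)\le\frac L2\|v\|^2$ and $\nabla F_t(e_t)=q_t$. Also $\|\nabla F_{t+1}-\nabla F_t\|_\infty=O(\varepsilon_t)$, so $|F_{t+1}(v)-F_t(v)|=O(\varepsilon_t\|v\|)$. The descent inequality from $e_t$ to $e_{t+2}$ now gives

$$\begin{aligned}\langle q,\Delta e\rangle+\frac L2\|\Delta e\|^2&\ge\sum_{t=0}^T\big(F_t(e_{t+2})-F_t(e_t)\big)\\&\ge-F_0(e_0)-F_1(e_1)-\sum_{t=2}^T|F_t(e_t)-F_{t-2}(e_t)|.\end{aligned}$$

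The last expression is $-O(EM)$, because $\|e_0\|+\|e_1\|=O(E)$ by (1) and $\|e_t\|=O(M)$ by Step 1. This proves (6).

Together, (5) and (6) give $\|q\|^2=O(EM)$. Hence $M^2=O(EM)$, that is, $M=O(E)$. ∎

We can now prove [1, Theorem III.5]. Let $\bar x_0,\bar y_0$ be the averages of $x_0,y_0$ over the agents, and put $C_1=\|\bar x_0-x_0^*\|$, $C_2=\|x_0-\mathbf 1\bar x_0\|$ and $C_3=\|y_0-\mathbf 1\bar y_0\|$.

**Theorem III.3.** Let Assumptions II.1–II.3 and II.5 hold. If the step sizes satisfy (a) or (b), then

$$R_T^d=O(C_1+C_2+C_3+\mathcal P_T+\mathcal V_T).$$

In particular, this holds for all sufficiently small positive $\alpha_1,\dots,\alpha_n$, and for every common step size

$$0<a<\frac{1-\sigma^2}{1-\sigma^2+2\sigma}\cdot\frac1{1+nL_g/\mu}\cdot\frac1{L_g}.\tag{7}$$

*Proof.* Condition (7) implies (b), since $\mu\le nL$ and $1-\sigma^2+2\sigma\ge1+\sigma$.

Fix an integer $N\ge4K^2$. Consider the windows $I_j=\{j,\dots,j+N-1\}\cap\{0,\dots,T\}$ for $-N<j\le T$. By the Cauchy–Schwarz inequality, Lemma III.2 and $K\sqrt N\le N/2$,

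$$\sum_{t\in I_j}\xi_t\le\frac N2\Big(\xi_{\min I_j}+\sum_{t\in I_j,\ t<T}\varepsilon_t\Big).$$

Each time lies in exactly $N$ windows. Time $0$ begins $N$ windows, and each later time begins one. Summing over $j$ and dividing by $N$ gives

$$\sum_{t=0}^T\xi_t\le\frac12\sum_{t=0}^T\xi_t+\frac N2(\xi_0+\mathcal P_T+\mathcal V_T).\tag{8}$$

We have $\|e_0\|\le\sqrt nC_1+C_2$. Since $Jy_0=J(g_0(x_0)-g_0^*)$, we also have $\|y_0\|\le C_3+L\|e_0\|$. So $\xi_0=O(C_1+C_2+C_3)$. Finally, Assumption II.1 and (8) give

$$R_T^d\le L_f\sum_{t=0}^T\sum_{i=1}^n\|x_{i,t}-x_t^*\|\le\sqrt nL_f\sum_{t=0}^T\xi_t\le\sqrt nL_fN(\xi_0+\mathcal P_T+\mathcal V_T).\qquad∎$$

**Remark III.4.** Inequality (8) also bounds the three error sums of [1, Lemma III.3]. Unlike (7), conditions (a) and (b) do not involve $n$ or $\mu$. In case (a), the variation of the gradients enters only through $g_{t+1}^*-g_t^*$. So there $\mathcal V_T$ may be replaced by the variation at the minimizers, as in [2], [7].

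## IV. NUMERICAL EXAMPLE

We explain why the range (7) needs an ingredient absent from the proof in [1]. With $b=(1+nL/\mu)La$, the first of the two inequalities preceding (20b) in [1] reads

$$\frac{\sigma(b+2)}{1+\sigma}<1-\frac b{1-\sigma},\qquad\text{that is,}\qquad b<\frac{(1-\sigma)^2}{1-\sigma^2+2\sigma}.$$

The numerator is $(1-\sigma)^2$, whereas (7) has $1-\sigma^2$. Sharper estimates would not close this gap. Convexity of the individual losses is assumed in [1] but never used in its proof, and without it the iterates can diverge within the range (7).

To see this, take $n=3$, $d=1$, the static losses $f_1=f_2=-x^2/2$ and $f_3=3x^2/2$, and

$$W=\begin{pmatrix}0&0.99&0.01\\0.99&0&0.01\\0.01&0.01&0.98\end{pmatrix}.$$

The eigenvalues of $W$ are $1$, $0.97$ and $-0.99$. Thus $\sigma=0.99$, $L=3$, $\mu=1$ and $\mathcal P_T=\mathcal V_T=0$. The bound in (7) exceeds $3\cdot10^{-4}$, so it admits $a=10^{-4}$.

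Start from $x_0=(1,-1,0)^T$. Then $x_t=c_tx_0$, where $c_0=1$, $c_1=-\sigma(1+a)$, and $c_t$ obeys the linear recurrence with characteristic polynomial

$$p(z)=(z+\sigma)^2+a\sigma(z-1).$$

Since $p(-1)=10^{-4}-1.98\cdot10^{-4}<0$, one root lies below $-1$. Since $p(c_1)=-a\sigma(1+\sigma)\ne0$, both roots contribute to $c_t$. Hence $\|x_t\|\to\infty$. For convex local losses, Step 3 of Lemma III.2 rules this out.

## V. CONCLUSIONS

We derived the dynamic regret theorem of [1] by comparing an upper and a lower bound on one quadratic form. The upper bound depends only on the linear updates, and the lower bound comes from convexity and smoothness. The proof covers unequal step sizes, every dimension, and the full stated range of common step sizes.
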